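# THE LOCAL MAXIMUM PRINCIPLE FOR CONTROL PROBLEMS WITH SEVERAL INDEPENDENT VARIABLES, CURVED EQUALITY CONSTRAINTS AND NONREGULAR MIXED INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local maximum principle of Dubovitskii and Milyutin for nonregular mixed constraints is extended from one independent variable to any number $d$ of them. For $d\ge2$ the optimal control is assumed continuous almost everywhere. Surjectivity of the linearized equalities is replaced by a pointwise condition on their second derivatives along rank-one directions. The multipliers are measures and satisfy a Legendre–Hadamard inequality. For a scalar state, full-rank equalities and fixed or free boundary values, a non-flatness condition on $C^1$ data suffices. For one such constraint $g(\nabla x)=0$, non-flatness is also necessary for the principle to hold in all problems.

This note concerns necessary conditions for a weak minimum of the functional

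$$J=\int_\Omega F(t,x(t),u(t))\,dt,\qquad \Omega\subset\mathbb R^d,\quad x\in\mathbb R^n,\quad u\in\mathbb R^q,$$

subject to

$$\nabla x=f(t,x,u),\quad g(t,x,u)=0,\quad G_i(t,x,u)\in Q_i\ \ (i=1,\dots,I),\quad x|_\Sigma\ \text{given},\quad h(x)=0 .$$

The constraints $G_i\in Q_i$ are of inequality type, and no regularity with respect to $u$ is required of them.

Dubovitskii and Milyutin [1] treated $d=1$, assuming that the linearized equalities are surjective. For $d\ge2$ this assumption fails in the simplest cases. For example, linearizing $|\nabla x|=1$ at $x=t_1$ gives $\partial_1\bar x=y$, which has no Lipschitz solution if $y=y(t_2)$ is continuous but not locally Lipschitz. The multiplier rule itself can then be false (Example 3).

We show that curvature of the constraints can take the place of surjectivity. Theorems 1 and 2 give the principle in all dimensions under either of the conditions (N), (C) below, and for $d=1$ they contain the principle of [1]. Theorem 3 and its corollary treat a scalar state without second derivatives.

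**Assumptions.** a) $\Omega$ is a bounded Lipschitz domain, and $\Sigma\subset\partial\Omega$ is closed and may be empty. The state $x$ is Lipschitz and the control $u$ is bounded and measurable. The functions $F$, $f\in\mathbb R^{n\times d}$, $g\in\mathbb R^k$, $G=(G_i)$ and their first derivatives in $x,u$ are continuous on $\bar\Omega\times\mathbb R^n\times\mathbb R^q$. (For $d=1$, bounded measurable functions of $t$ alone may be added to $F$ and $f$ without affecting the proofs.) The map $h:C(\bar\Omega,\mathbb R^n)\to\mathbb R^l$ is continuously differentiable.

b) The $Q_i$ are closed subsets of Euclidean spaces. Let $N(c)$ be the limiting normal cone to $Q=\prod Q_i$ at $c$. For every $c\in Q$ there is a vector $\omega$ with $\zeta\cdot\omega<0$ for all nonzero $\zeta\in N(c)$.

Half-lines satisfy b). So do the closures of the sets in [1], with $G_i=(x,u)$: their proximal normals are exterior normals to the open cones postulated there, and the closedness assumption of [1] extends this to limiting normals.

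c) The pair $z^0=(x^0,u^0)$ minimizes $J$ among admissible pairs with $x$ uniformly close to $x^0$ and $\|u-u^0\|_\infty<R$, for some $R>0$. If $d\ge2$, then $u^0$ is continuous at almost every point.

Let $\sigma_0$ be the image of Lebesgue measure under $t\mapsto(t,u^0(t))$. Its compact support $D$ is the closure in measure of the graph of $u^0$. Unless other arguments are indicated, functions are evaluated at $(t,x^0(t),u^0(t))$ on $\Omega$ and at $(t,x^0(t),u)$ on $D$.

**Variations.** For $d=1$ put $\mathcal A=L_\infty(\Omega)$. For $d\ge2$ let $\mathcal A$ be the closure in $L_\infty$ of the bounded functions that are locally constant on an open set of full measure. The same letter serves for vector functions.

A bounded function that is continuous a.e. belongs to $\mathcal A$, because almost all of $\Omega$ is covered by disjoint open cubes on which its oscillation is as small as we wish. Continuous functions of finitely many elements of $\mathcal A$ belong to $\mathcal A$. Hence $u^0\in\mathcal A$, and substituting $u=u^0(t)$ embeds $C(D)$ isometrically in $\mathcal A$.

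Let $X$ be the Banach space of pairs $(\bar x,\bar u)$ with $\bar x$ Lipschitz, $\bar x|_\Sigma=0$ and $\nabla\bar x,\bar u\in\mathcal A$, with the norm of $W^{1,\infty}\times L_\infty$. The map $E(x,u)=(\nabla x-f,\,g)$ sends $z^0+X$ into $Y=\mathcal A^{nd+k}$.

A *wave field* is a continuous, compactly supported function $w(t,x,u)\in\mathbb R^q$ with two properties. First, $F,f,g,G$ have continuous second derivatives in $u$ near its support. Second, for some $\delta_w>0$ and all $(t,x,u)$,

$$\operatorname{rank}(f_uw)\le1,\qquad g_uw=0,\qquad G_{iu}w=0\ \text{ if }\operatorname{dist}(G_i,\partial Q_i)<\delta_w .$$

Here $f_uw$ is an $n\times d$ matrix. For $\Phi=F,f,g,G$ put $\Phi^w=\Phi_{uu}[w,w]$, extended by zero. The *curvature* along $w$ is $\kappa^w=(-f^w,g^w)$.

An *extended variation* $\xi$ consists of a pair $(\bar x,\bar u)\in X$ and nonnegative weights $a_j\in\mathcal A$ attached to finitely many wave fields $w_j$. Put

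$$\delta J=\int_\Omega\Big(F_x\bar x+F_u\bar u+\sum a_jF^{w_j}\Big)dt,\qquad \delta E=E'(z^0)(\bar x,\bar u)+\sum a_j\kappa^{w_j},$$

$$\delta G=G_x\bar x+G_u\bar u+\sum a_jG^{w_j},\qquad \delta h=h'(x^0)\bar x .$$

We shall use either of the following conditions.

**(N)** For some finite, possibly empty, family of wave fields, $\delta E$ takes every value in $Y$.

**(C)** At each point of $D$, the curvatures $\kappa^w$ and the vectors $(-f_uv,g_uv)$, $v\in\mathbb R^q$, together span $\mathbb R^{n\times d}\times\mathbb R^k$.

For $d=1$, fixed ends and the empty family, (N) is the nondegeneracy condition of [1], and no second derivatives are involved. Condition (C) does not ask for the solvability of any differential equation.

Under (C), compactness gives finitely many fields $w_j$ that suffice on all of $D$. The matrix formed by the spanning vectors then has a continuous right inverse, so $\sum\kappa^{w_j}$ is interior to the range of $\delta E$. Thus, under either condition, *the range of $\delta E$ for some finite family has an interior point*.

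For the inequalities, let $\mathcal K$ consist of those $\omega\in\mathcal A$ for which there is $\delta>0$ such that, for a.e. $t$,

$$\zeta\cdot\omega(t)\le-\delta|\zeta|\quad\text{whenever } c\in Q,\ \ |c-G(t)|\le\delta,\ \ \zeta\in N(c).$$

This is an open convex cone. Since $N$ has a closed graph, $\mathcal K$ contains every $\omega\in C(D)$ that is strictly negative on $N(G)\setminus\{0\}$ at each point of $D$. Assumption b) and a partition of unity give one such function, $\omega_0$.

If $\omega\in\mathcal K$, then

$$G+\varepsilon\omega'\in Q\ \text{ a.e., for all small }\varepsilon>0\text{ and all }\omega'\text{ near }\omega\text{ in }L_\infty. \tag{1}$$

Indeed, the upper right derivative of $\varepsilon\mapsto\operatorname{dist}^2(G+\varepsilon\omega',Q)$ is at most $2\zeta\cdot\omega'\le0$, where $\zeta$ is a normal at a nearest point.

The stationarity condition to be proved is that no extended variation satisfies

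$$\delta J<0,\qquad\delta E=0,\qquad\delta h=0,\qquad\delta G\in\mathcal K. \tag{2}$$

**I.** Two lemmas replace Lyusternik's theorem. We also use Robinson's open mapping theorem [6]: if a bounded linear operator between Banach spaces maps a closed convex cone onto the whole target space, then for some $B$ every $y$ has a preimage in the cone of norm at most $B\|y\|$.

**Lemma 1.** *Let $O$ be $\Omega$ or an open cube in it. Let $W\in\mathcal A$ be a field of $n\times d$ matrices of rank at most one, let $Z$ be an integrable vector function, and let $\eta>0$. There are a Lipschitz function $\varphi$ vanishing outside $O$, with $\nabla\varphi\in\mathcal A$, and a function $\chi\in\mathcal A$ with values $\pm1$, such that*

$$\|\varphi\|_\infty\le\eta,\qquad\|\nabla\varphi-\chi W\|_{L_\infty(O)}\le\eta,\qquad\Big|\int_O\chi Z\,dt\Big|\le\eta .$$

*Proof.* For $d=1$, divide $O$ into short intervals. Lyapunov's convexity theorem gives $\chi$ such that $\chi W$ and $\chi Z$ have zero integral over each of them. Take for $\varphi$ the primitive of $\chi W$.

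Let $d\ge2$. After a uniformly small change, $W$ is constant and of rank at most one on each component of an open set of full measure. On a component write $W=b\otimes\tau$ with $|\tau|=1$. In orthonormal coordinates with first axis $\tau$, put

$$p(t)=\Big(1-|t_1|-\delta\sum_{j>1}|t_j|\Big)_+ .$$

By Vitali's theorem, almost all of the component is covered by disjoint sets $t^*+\rho\{p>0\}$ contained in it, of arbitrarily small diameter. On each of them put

$$\varphi=\rho\, b\,p\big((t-t^*)/\rho\big),\qquad\chi=-\operatorname{sign}(t_1-t_1^*).$$

The pieces of $\varphi$ vanish on the boundaries of these sets and have a common Lipschitz bound, so $\varphi$ is Lipschitz. Both $\nabla\varphi$ and $\chi$ are locally constant on an open set of full measure, and $|\nabla\varphi-\chi W|\le\delta\sqrt d\,|b|$.

Choose $\delta$ small, and then the diameters. The first two estimates follow. The third follows by approximating $Z$ in $L_1$ by a uniformly continuous function, since $\chi$ has mean zero on each set. ∎

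**Lemma 2.** *Suppose that, for some finite family of wave fields, $(\delta E,\delta h)$ takes every value in $Y\times\mathbb R^l$. Then (2) has no solution.*

*Proof.* Let $\xi^*$ solve (2), and add its wave fields to the family. Choose $\delta>0$ with $2\delta\le\delta_{w_j}$ for all $j$, and put

$$T_i=\{t:\operatorname{dist}(G_i(t),\partial Q_i)<\delta\}.$$

Let $P=(J,E,h,G)$, where $G_i$ is measured in $L_\infty(T_i)$, and let $\delta P=(\delta J,\delta E,\delta h,\delta G)$.

We claim that there is a constant $C$ with the following property. For every $\theta>0$ there is $\rho>0$ such that, whenever $\|z-z^0\|_X\le\rho$ and $\|\xi\|\le\rho$, some $z'\in z^0+X$ satisfies

$$\|z'-z\|_X\le C\|\xi\|^{1/2},\qquad\|P(z')-P(z)-\delta P(\xi)\|\le\theta\|\xi\| . \tag{3}$$

The components of $\xi$ can be treated one after another. For $(\bar x,\bar u)$ we simply add this pair to $z$, since $P$ is continuously differentiable. It remains to treat one field $w$ with a weight $a\not\equiv0$.

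Write $z=(x,u)$, and evaluate $w$ and the first derivatives at the *current* point $(t,x(t),u(t))$. Put $v=\sqrt{2a}\,w$. Apply Lemma 1 with $W=f_uv$, $Z=F_uv$ and $\eta=\|a\|^2$, and set

$$z'=(x+\varphi,\ u+\chi v).$$

The first estimate in (3) is clear. Since $\chi^2=1$, Taylor's formula gives, for $\Phi=F,f,g,G$,

$$\Phi(t,x+\varphi,u+\chi v)=\Phi(t,x,u)+\chi\,\Phi_uv+a\,\Phi^w(t,x^0,u^0)+o(\|a\|),$$

uniformly in $t$, as $\|z-z^0\|+\|a\|\to0$.

The term $\chi\Phi_uv$ vanishes for $g$, and for $G_i$ on $T_i$. In $\nabla x-f$ it is cancelled by $\nabla\varphi$ up to $\eta$. Its contribution to $J$ is at most $\eta$. Finally, $h$ changes by $O(\eta)$. This proves (3).

Apply (3) to $z^0$ and $\varepsilon\xi^*$. We obtain $z_1$ with

$$\|z_1-z^0\|=O(\sqrt\varepsilon),\qquad P(z_1)=P(z^0)+\varepsilon\,\delta P(\xi^*)+o(\varepsilon).$$

Put $e_j=\|(E,h)(z_j)\|$, so that $e_1=o(\varepsilon)$. Given $z_j$, the open mapping theorem supplies $\xi_j$ with

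$$(\delta E,\delta h)(\xi_j)=-(E,h)(z_j),\qquad\|\xi_j\|\le Be_j .$$

Define $z_{j+1}$ by (3) with $\theta=1/(2B)$. Then

$$e_{j+1}\le e_j/2,\qquad\|z_{j+1}-z_j\|\le C\sqrt{Be_j},\qquad\|P(z_{j+1})-P(z_j)\|=O(e_j).$$

The total displacement is $O(\sqrt\varepsilon)$, so for small $\varepsilon$ the process stays where (3) applies. It converges in $z^0+X$ to a pair $z_\varepsilon$ with $E=0$, $h=0$ and

$$P(z_\varepsilon)=P(z^0)+\varepsilon\,\delta P(\xi^*)+o(\varepsilon).$$

This pair satisfies $G_i\in Q_i$ on $T_i$ by (1), and outside $T_i$ by continuity. It is therefore admissible, and $J(z_\varepsilon)<J(z^0)$. This contradicts c). ∎

We can now state the principle. Put $\Gamma=(-f,g,G)$, so that $\lambda\Gamma=-\psi\cdot f+m\cdot g+r\cdot G$ for $\lambda=(\psi,m,r)$.

**Theorem 1.** *Assume a)–c) and either (N) or (C). Then there exist $s_0\ge0$, $\alpha\in\mathbb R^l$, an integrable function $\lambda=(\psi,m,r)$ on $\Omega$, a finite measure $\sigma\ge0$ on $D$ singular to $\sigma_0$, and a Borel function $\tilde\lambda=(\tilde\psi,\tilde m,\tilde r)$ on $D$ with $|\tilde\lambda|=1$, satisfying the following conditions. The pointwise relations hold a.e. for $\lambda$ and $\sigma$-a.e. for $\tilde\lambda$.*

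1) $s_0F_u+\lambda\Gamma_u=0$ *and* $\tilde\lambda\Gamma_u=0$.

2) $r\in\operatorname{conv}N(G)$ *and* $\tilde r\in\operatorname{conv}N(G)$.

3) *For every Lipschitz $\bar x$ with $\bar x|_\Sigma=0$ and $\nabla\bar x\in C(D)$,*

$$\int_\Omega\big[\psi\cdot\nabla\bar x+(s_0F_x+\lambda\Gamma_x)\bar x\big]dt+\int_D\big[\tilde\psi\cdot\nabla\bar x+\tilde\lambda\Gamma_x\bar x\big]d\sigma+\alpha\cdot h'(x^0)\bar x=0 .$$

4) *For all wave fields $w$ simultaneously,* $s_0F^w+\lambda\Gamma^w\ge0$ *and* $\tilde\lambda\Gamma^w\ge0$.

5) $s_0+|\alpha|+\int|\lambda|\,dt+\sigma(D)=1$.

*Under (N) we have in addition $s_0+|\alpha|+\int|r|\,dt+\int|\tilde r|\,d\sigma>0$.*

*Proof.* We first find a nonzero collection $(s_0,\alpha,\ell_E,\ell_G)$, where $\ell_E$ and $\ell_G$ are continuous linear functionals, such that $s_0\ge0$, $\ell_G\le0$ on $\mathcal K$, and

$$s_0\,\delta J+\alpha\cdot\delta h+\ell_E(\delta E)+\ell_G(\delta G)\ge0\quad\text{for all extended variations.} \tag{4}$$

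Let $\mathcal C\subset Y\times\mathbb R^l$ be the convex cone of all values of $(\delta E,\delta h)$. If $\mathcal C$ is not dense, separation gives (4) with $s_0=0$ and $\ell_G=0$.

Suppose that $\mathcal C$ is dense. Let $y_0$ be an interior point of the range of $\delta E$ for a finite family. The projection of $\mathcal C$ on $Y$ is convex, dense and has interior points, so it equals $Y$. In particular it contains $-y_0$. Hence $\delta E$ is onto for some larger finite family.

The open mapping theorem now lets us remove a small $Y$-component by a small variation. By density, $\mathcal C$ therefore contains points $(0,e)$ with $e$ arbitrarily near any given vector of $\mathbb R^l$. Finitely many such $e$ generate $\mathbb R^l$ as a cone, so Lemma 2 applies.

Consequently the convex cone of all points

$$(\delta J+c,\ \delta h,\ \delta E,\ \delta G-\omega),\qquad c>0,\quad\omega\in\mathcal K,$$

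misses the origin. It contains a neighbourhood of $(1,0,0,-\omega_0)$, again by the open mapping theorem. Separation gives (4) and the sign conditions.

Restrict $(\ell_E,\ell_G)$ to $C(D)$. This gives a vector measure $\mu=(\mu_E,\mu_G)$ on $D$, whose Lebesgue decomposition we write as

$$\mu=\lambda\sigma_0+\tilde\lambda\sigma .$$

When all $a_j=0$, relation (4) is an equality, since $X$ is a linear space. Taking $\bar x=0$ and $\bar u\in C(D)$ gives 1). Taking $\bar u=0$ gives 3). A single nonnegative weight $a\in C(D)$ gives 4) for each $w$. The exceptional set can be chosen independent of $w$, because the functions $(F^w,\Gamma^w)$ lie in the separable space $C(D)$.

To prove 2), fix a vector $v$. Let $O_v$ be the open set of points of $D$ at which $v$ is strictly negative on $N(G)\setminus\{0\}$. If $\beta\ge0$ is continuous with support in $O_v$, then $\beta v+\varepsilon\omega_0\in\mathcal K$ for every $\varepsilon>0$. Hence $v\cdot\mu_G\le0$ on $O_v$. Letting $v$ run through the rational vectors, we find that $r$ and $\tilde r$ lie in the bipolar of $N(G)$. By b), this bipolar is $\operatorname{conv}N(G)$.

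It remains to check that restriction to $C(D)$ has not destroyed nontriviality. Suppose $s_0=0$, $\alpha=0$ and $\mu_G=0$. Then $\ell_G$ is nonpositive on $\mathcal K$ and vanishes at its interior point $\omega_0$, so $\ell_G=0$. Under (N), inequality (4) now forces $\ell_E=0$, a contradiction.

Under (C), suppose that also $\mu_E=0$. Each functional $a\mapsto\ell_E(a\kappa^{w_j})$ is positive on $\mathcal A$ and vanishes at $a=1$, so it is zero. Moreover, $\ell_E(-f_u\bar u,g_u\bar u)=0$ for all $\bar u\in\mathcal A$. These elements span $Y$, so again $\ell_E=0$. Normalization gives 5). ∎

We turn to the measure $\sigma$. Call $(t,u,\tilde\lambda)$ a *phase point* if $(t,u)\in D$, the unit vector $\tilde\lambda$ satisfies its part of 1), 2) and 4), and

$$\operatorname{rank}\tilde\psi<d .$$

For $d=1$ this means $\tilde\psi=0$ and $\tilde mg_u+\tilde rG_u=0$. Up to signs and normalization, such a point is a phase point in the sense of [1].

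**Theorem 2.** *The multipliers constructed in Theorem 1 have the following properties.*

1) *If $d=1$, then $\sigma$ is carried by phase points and $\psi$ has bounded variation. If $h$ depends only on the end values of $x$, then inside the interval*

$$-d\psi=(\psi f_x-s_0F_x-mg_x-rG_x)\,dt-d\nu,\qquad\int\bar x\,d\nu=\int_D(\tilde mg_x+\tilde rG_x)\,\bar x\,d\sigma .$$

2) *If $d\ge2$, the projection $\Psi^s$ of $\tilde\psi\sigma$ on the open set $\Omega$ is singular to Lebesgue measure, and $d\Psi^s/d|\Psi^s|$ has rank less than $d$ almost everywhere with respect to $|\Psi^s|$. In particular, $\sigma$ is carried by phase points over every open subset of $\Omega$ on which $u^0$ is continuous.*

*Proof.* 1) Let $\ell_\psi$ be the first component of $\ell_E$. By (4), there is a finite vector measure $\varrho$ such that $\ell_\psi(\dot{\bar x})=-\int\bar x\,d\varrho$ for every Lipschitz $\bar x$ vanishing at both ends. The derivatives of these $\bar x$ are all the bounded functions of mean zero. Hence $\ell_\psi$ is integration against the distribution function of $\varrho$ plus a constant. Thus $\psi$ has bounded variation and $\tilde\psi=0$. The equation follows from 3).

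2) For a.e. $t$ the fibre of $D$ is the single point $u^0(t)$. Since $\sigma\perp\sigma_0$, the projection of $\sigma$ is singular to Lebesgue measure. By 3), the divergence of $\Psi=\psi\,dt+\Psi^s$ is a measure.

De Philippis and Rindler [7] proved that if a $d\times d$ matrix-valued measure in a domain of $\mathbb R^d$ has a measure as its divergence, then its polar density is a singular matrix almost everywhere with respect to its singular part. Apply this to every choice of $d$ rows of $\Psi$. If $n<d$, the rank bound is automatic. ∎

In Examples 1 and 2 we take $f=u\in\mathbb R^{n\times d}$. The data have continuous second derivatives in $u$, and the $G_i$ do not depend on $u$.

**Example 1: one differential equation.** Let $k=1$ and $g_u\ne0$ on $D$. Then (C) holds exactly when, at every point of $D$, some matrix $w=b\otimes\tau$ satisfies

$$g_uw=0,\qquad g_{uu}[w,w]\ne0 .$$

To see this, we must extend $w$ to a wave field. Regard $g_u$ as an $n\times d$ matrix $A$. If $A\tau\ne0$, project $b$ on $(A\tau)^\perp$ at nearby points and multiply by a cut-off. If $A^{\mathsf T}b\ne0$, treat $\tau$ in the same way. If both vectors vanish, first perturb $b$ so that $A^{\mathsf T}b\neq0$.

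**Example 2: isometric immersions.** Let $n>d$ and $g=u^{\mathsf T}u-\gamma(t)$, with values in the symmetric matrices, where $\gamma$ is continuous and positive definite on $\bar\Omega$. Every $w=b\otimes\tau$ with $u^{\mathsf T}b=0$ extends to a wave field, by projecting $b$ on $\ker u^{\mathsf T}$. The matrices $g^w=2|b|^2\tau\otimes\tau$ span the symmetric matrices, so (C) holds. This includes the overdetermined case $d(d+1)/2>n$.

If there are no other constraints and $\Sigma=\varnothing$, then $s_0>0$. Otherwise 1) and 4) would give $\psi=2u^0m$ and $\tilde\psi=2u\tilde m$, with $m,\tilde m$ positive semidefinite. Condition 3) with $\bar x=x^0$ would read

$$\int\operatorname{tr}(\gamma m)\,dt+\int\operatorname{tr}(\gamma\tilde m)\,d\sigma=0,$$

and all multipliers would vanish.

**Example 3: Theorem 1 is false if both (N) and (C) are omitted.** Let $\Omega\subset\mathbb C$ be the unit disc and $\Sigma$ a closed half-circle. For complex $x,u$, minimize $\int\operatorname{Re}x$ subject to

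$$\partial_1x=u,\qquad\partial_2x=iu,\qquad x|_\Sigma=0 .$$

The only admissible pair is zero. Conditions 1) and 3) would give a complex measure $\mu$ on $\bar\Omega$ with

$$\int\bar\partial\phi\,d\mu+s_0\int_\Omega\phi\,dt=0$$

for all smooth $\phi$ vanishing on $\Sigma$.

Let $v=\bar t$ in the disc and $v=1/t$ outside it. Then $\mu-s_0v$ is holomorphic on the connected set $\mathbb C\setminus\Sigma$ and equals $-s_0/t$ outside the disc. It has no pole at $0$, so $s_0=0$, and $\mu$ is carried by $\Sigma$. Testing with smooth multiples of $1-|t|^2$ gives $\mu=0$. This contradicts 5).

**II.** For a scalar state every difference of gradients has rank at most one. We can then switch between distinct values of the control, and second derivatives are no longer needed.

For $(t,u)\in D$, let $V(t,u)$ be the set of $v$ with $|v-u|<R$ such that, at $(t,x^0(t),v)$, we have $g=0$, $\operatorname{rank}g_u=k$, and $G_i\in\operatorname{int}Q_i$ for every $G_i$ that depends on the control.

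**Theorem 3.** *Assume a)–c), with $n=1$, $d\ge2$ and no constraint $h$. Suppose that at each $(t,u)\in D$ we have $\operatorname{rank}g_u=k$, and the set $f(t,x^0(t),V(t,u))$ lies in no affine hyperplane. Then there are multipliers satisfying 1), 2), 3), 5) and the maximum conditions*

$$\psi\cdot f(t,x^0,v)-s_0F(t,x^0,v)\le\psi\cdot f(t,x^0,u^0)-s_0F(t,x^0,u^0)\quad\text{for all }v\in V(t,u^0(t)),\ \text{a.e.},$$

$$\tilde\psi\cdot f(t,x^0,v)\le\tilde\psi\cdot f(t,x^0,u)\quad\text{for all }v\in V(t,u),\ \sigma\text{-a.e.}$$

*Proof.* A *switch* consists of a continuous cut-off $\beta:D\to[0,1]$ and a continuous solution $v(t,y)$ of $g(t,y,v)=0$. For every $(t,u)\in\operatorname{supp}\beta$, the solution must be defined near $(t,x^0(t))$ and satisfy $v(t,x^0(t))\in V(t,u)$. By the implicit function theorem, every element of $V(t,u)$ is the value of a switch with $\beta(t,u)=1$.

Define extended variations with switches in place of wave fields. Replace $F^w$ and $f^w$ by

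$$\beta\,\big[\Phi(t,x^0,v(t,x^0))-\Phi(t,x^0,u)\big],\qquad\Phi=F,f,$$

and replace $g^w,G^w$ by zero. The hypotheses give (C) for these vectors, and 4) becomes the maximum conditions. The proof of Theorem 1 applies unchanged once Lemma 2 is proved for switches.

Suppose, then, that $\delta E$ is onto and that (2) has a solution. Choose finitely many switches such that, at each point of $D$, some $d+1$ of them have $\beta>0$ and affinely independent values of $f$. Since $\delta E$ is onto, there is a variation with $\delta E=0$ whose weights on these switches are all at least $1$. Adding a small multiple of it, we may assume that these weights in the solution of (2) are bounded away from zero.

Cover almost all of $\Omega$ by disjoint open cubes on which $(t,u^0(t))$ varies little. By compactness we can arrange two things on each cube:

- There are $d+1$ *distinguished* switches whose weights $a_j\beta_j$ are bounded below and whose values of $f$ form a nondegenerate simplex, with bounds independent of the cube.
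- Every switch whose cut-off does not vanish on the cube is defined throughout it, and satisfies the strict conditions in the definition of $V$ with a uniform margin.

Only the switches just mentioned are used on that cube.

Put $x=x^0+\varepsilon\bar x$. For $|y-x(t)|\le\varepsilon^2$ we have $g(t,y,u^0+\varepsilon\bar u)=o(\varepsilon)$. The implicit function theorem, applied along the range of $g_u^{\mathsf T}$, gives

$$v_0(t,y)=u^0+\varepsilon\bar u+o(\varepsilon),\qquad g(t,y,v_0(t,y))=0,$$

where $v_0$ is a continuous function of $(t,u^0(t),\bar u(t),y)$. For small $\varepsilon$, this control and all the switches $v_j(t,y)$ satisfy the mixed constraints, by (1) and the definition of $V$.

Put $p_j(t,y)=f(t,y,v_j(t,y))$. The relation $\delta E=0$ gives

$$\nabla x=p_0+\varepsilon\sum_{j\ge1}a_j\beta_j\,(p_j-p_0)+o(\varepsilon)\quad\text{at }y=x(t).$$

Absorb the remainder in the distinguished weights. We obtain a probability vector $\pi\in\mathcal A$, with $\pi_j=\varepsilon a_j\beta_j+o(\varepsilon)$ for $j\ge1$, such that

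$$\nabla x=\sum_{j\ge0}\pi_j\,p_j(t,x). \tag{5}$$

With $c_j(t)=F(t,x(t),v_j(t,x(t)))$ we also have

$$\int\pi\cdot c\,dt=J(z^0)+\varepsilon\,\delta J+o(\varepsilon)<J(z^0).$$

Fix such an $\varepsilon$ and keep $c$ fixed. On each cube we now drive $\pi$ to the vertices of the probability simplex while preserving (5).

Run cyclically through the pairs $i\ne j$. At each step put

$$b=\tfrac12\min(\pi_i,\pi_j)(e_i-e_j),$$

where $e_i$ are the coordinate vectors, and apply Lemma 1 with $W=\frac12\min(\pi_i,\pi_j)(p_i-p_j)$. Replace $x$ by $x+\varphi$, and $\pi$ by $\pi+\chi b+b'$. Here $b'$ is the unique vector with zero sum, supported on the distinguished indices, that restores (5). It tends uniformly to zero with $\eta$. For small $\eta$ the new $\pi$ is therefore a probability vector whose distinguished weights still have a positive lower bound.

Denote the successive vectors by $\pi^s$, and fix $\gamma>0$. Lemma 1 lets us perform step $s$ so that all the quantities

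$$\|\varphi\|_\infty,\qquad\|b'\|_\infty,\qquad|\langle\pi^{s+1}-\pi^s,Z\rangle|\quad(Z=c,\pi^0,\dots,\pi^s)$$

are at most $\gamma2^{-s}$. The scalar product is that of $L_2$ on the cube. For $S>s$ it follows that

$$\|\pi^S-\pi^s\|_2^2\le\|\pi^S\|_2^2-\|\pi^s\|_2^2+4\gamma2^{-s}.$$

Hence the bounded sequence $\|\pi^s\|_2$ converges, and $\pi^s$ converges in $L_2$. The increments tend to zero, so the limit has $\min(\pi_i,\pi_j)=0$ for all $i\ne j$. Thus it equals $e_{j(t)}$ for a measurable index $j(t)$.

The states converge uniformly, with bounded gradients, to a function $x'$ that agrees with the initial $x$ on the boundary of the cube and satisfies $\nabla x'=p_{j(t)}(t,x')$. Choose the numbers $\gamma$ for the different cubes to have a sufficiently small sum. Then $x'$ and $u'(t)=v_{j(t)}(t,x'(t))$ form an admissible pair whose cost is as close as we wish to $\int\pi^0\cdot c\,dt$. This contradicts c). ∎

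**Corollary.** *Let $n=1$ and $d\ge2$, and let $g\in C^1(\mathbb R^d)$ have nonzero gradient on $S=\{g=0\}$. Consider the problems whose only constraints are $\nabla x=u$, $g(u)=0$ and the values on $\Sigma$. The following statements are equivalent.*

1) *For all $\Omega,\Sigma,F$ as in a), every weak minimum with a.e. continuous control has multipliers satisfying conditions 1), 3), 5) of Theorem 1.*

2) *$S$ contains no nonempty open piece of a hyperplane.*

*Proof.* The second statement implies the first by Theorem 3.

Suppose that $S$ has a flat piece. After a rotation and subtraction of a linear function from $x$, it coincides with $\{u_1=0\}$ near $0$. Take

$$\Omega=(-1,1)^d,\qquad\Sigma=\varnothing,\qquad F=t_1c(t_2)u_2,$$

where $c$ is continuous and not of bounded variation. Admissible states near zero do not depend on $t_1$, so $J=0$ on them. Thus zero is a weak minimum.

Conditions 1) and 3) give a scalar measure $\mu$ on $\bar\Omega$ with

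$$\int\partial_1\bar x\,d\mu+s_0\int t_1c(t_2)\,\partial_2\bar x\,dt=0$$

for all smooth $\bar x$. If $s_0>0$, the choice $\bar x=t_1\phi(t_2)$ yields $|\int c\,\phi'|\le C\|\phi\|_\infty$, which is impossible. If $s_0=0$, then $\mu=0$, because $\partial_1\bar x$ is an arbitrary smooth function. So 5) fails. ∎

We end with comments on earlier work and on the limits of the results.

1. The scheme of cones, the closure in measure and the phase points are due to Dubovitskii and Milyutin [1]. Their theory was developed in [2–4], and its degeneracy is studied in [5]. These works have one independent variable. For $d=1$, $\Sigma=\varnothing$ and $\operatorname{rank}g_u=k$ on $D$, condition (N) holds automatically, since it reduces to a linear ordinary differential equation. Theorems 1 and 2 therefore also recover the local principle with general endpoint equalities and no nondegeneracy assumption. Endpoint inequalities and costs are included by adding constant states. The contribution claimed here is the case $d\ge2$.

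2. The multiplier rule for multiple integrals under differential equality constraints is a classical difficulty; see [8]. The multidimensional principles known to us rest on solvability assumptions for a linearized or conjugate system, as in [9], or on convex constraints, as in [10, 11]. For $|\nabla x|\le1$ and a linear functional, the multiplier is the transport density of [12]. We know of no earlier rule for a weak minimum that covers the general nonlinear equalities of Examples 1 and 2, or that gives the criterion of the corollary.

3. Removing a defect by oscillations whose amplitude is its square root is Nash's idea [13], developed into convex integration by Gromov [14]. Pyramids such as those in Lemma 1, and the passage from averaged to exact gradients in Part II, are standard tools of that theory [15–17]. The correction process in Lemma 2 follows Lyusternik and Graves. What is added here is the use of these oscillations as first-order variations, with their effect on the cost and on nonregular inequalities controlled up to $o(\varepsilon)$.

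4. We do not know whether a.e. continuity of $u^0$ can be dropped for $d\ge2$. Also, (C) fails for constraints with no curvature along rank-one directions, such as $\det\nabla x=1$.
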